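\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\fl}{fl}

\title{Sharp limits of CholeskyQR with stochastic rounding\\ for arbitrarily tall matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan and Fan analysed CholeskyQR for $X\in\mathbb{R}^{m\times n}$ under a randomized model of rounding errors. Their bounds grow with $m$ and require $mn\uu\le 1/64$, where $\uu$ is the unit roundoff. We find the best bounds that hold for every $m$. Let $j=\norm{X}_F/\norm{X}_2$, let $\uu$ be small with $n^4\uu\le1$, and form the Gram matrices by stochastic rounding, in a summation order common to all entries. At any fixed confidence level, the relative $2$-norm error of the Gram matrix is $O(\sqrt{j\uu})$. CholeskyQR2 then succeeds for $\kappa_2(X)\lesssim(j\uu)^{-1/4}$, and Shifted CholeskyQR3 with a shift of order $\sqrt{j\uu}\norm{X}_2^2$ succeeds for $\kappa_2(X)\lesssim j^{-1/4}n^{-1/8}\uu^{-1/2}$. For recursive summation, $m\gtrsim\sqrt n/\uu$ and $j$ above an absolute constant, explicit matrices show that all four orders are sharp. On one of them, Shifted CholeskyQR3 breaks down with high probability whatever shift is chosen. For recursive summation, such $j$ and $m\gtrsim n$, we also prove that every memoryless rounding rule, biased or not, has a worst-case relative Gram error of order at least $\min(\sqrt m\,\uu,\sqrt{j\uu})$.
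\end{abstract}

\section{Introduction}
CholeskyQR obtains the QR factorization of a full-rank $X\in\mathbb{R}^{m\times n}$, $m\ge n$, from its Gram matrix. It is attractive for tall matrices because nearly all of its work lies in one matrix product and one triangular solve. With a shift $s\ge0$, one pass $[W,Y]=\mbox{SCholeskyQR}(X)$ consists of
\begin{equation}\label{eq:pass}
G=X^\top X,\qquad Y=\mbox{Cholesky}(G+sI),\qquad W=XY^{-1}.
\end{equation}
Plain CholeskyQR is the case $s=0$. A pass \emph{breaks down} if its Cholesky factorization meets a pivot that is not positive.

\subsection{CholeskyQR-type algorithms}
One pass rarely gives enough orthogonality, so passes are combined. CholeskyQR2 \cite{Yamamoto} is
\[
[W,Y]=\mbox{CholeskyQR}(X),\qquad [Q,Z]=\mbox{CholeskyQR}(W),\qquad R=ZY.
\]
For ill-conditioned matrices, Fukaya et al.\ \cite{Fukaya} introduced Shifted CholeskyQR3,
\[
[W,Y]=\mbox{SCholeskyQR}(X),\qquad [Q,Z]=\mbox{CholeskyQR2}(W),\qquad R=ZY.
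\]
The shift has to cover the error $E_A=G-X^\top X$ of the computed Gram matrix, but a larger shift leaves a larger $\kappa_2(W)$. Better estimates of $E_A$, such as the columnwise one in \cite{Columns}, therefore widen the range of the algorithm.

\subsection{Problems and earlier work}
Guan and Fan \cite{GF} apply the randomized model of Connolly, Higham and Mary \cite{CHM}, in which relative rounding errors have conditional mean zero, to the first Gram matrix. With $j=\norm{X}_F/\norm{X}_2$ and a confidence parameter $\eta$, they obtain
\begin{equation}\label{eq:GF}
\norm{E_A}_2\le1.1\eta j^2\sqrt m\,\uu\norm{X}_2^2 .
\end{equation}
From this they derive new conditions on $\kappa_2(X)$ and the shift $s=11(\eta\sqrt m+n+1)\uu\norm{X}_F^2$. Their theorems assume $mn\uu\le1/64$, which in single precision with $n=64$ means $m\le4096$. The recent mixed-precision analysis of Liu and Fasi \cite{LiuFasi} has a restriction of the same form. We ask how far such results can be improved. Does the shift have to grow with $m$? What is the correct power of $j$? Could another way of rounding do better?

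The usual bounds for stochastic rounding grow like the square root of the length of a sum, or of the height of its summation tree \cite{CHM,ElArar,HallmanIpsen}; see the survey \cite{Survey}. Tropp \cite{Tropp} uses matrix martingales for a stochastically rounded Cholesky factorization, a step that does not involve $m$. It is also known that a randomized floating-point counter has a relative error of order $\sqrt\uu$ however long it runs. This goes back to Morris \cite{Morris}, and Cs\H{u}r\"os \cite{Csuros} proved it for binary floating-point numbers. Our estimate for a single entry of $G$ rests on the same effect, which we do not claim as new.

A scalar estimate does not answer the questions above. Inserted into the proof of \eqref{eq:GF}, it gives a relative error $j^2\sqrt\uu$. Independence of the entries reduces this to about $j\sqrt\uu$, while a single entry can force only $\sqrt\uu$. None of these is the correct order.

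\subsection{Contributions}
The correct order is $\sqrt{j\uu}$, that is, $\sqrt\uu$ times the fourth root of the stable rank. In this summary $\uu$ is small, $n^4\uu\le1$ and the confidence level is fixed. The lower bounds concern recursive summation and $j$ above an absolute constant.

\begin{enumerate}
\item With stochastic rounding and any summation order common to all entries, $\norm{E_A}_2=O(\sqrt{j\uu})\norm{X}_2^2$ for every $m$, without logarithmic factors (Theorem~\ref{thm:gram}).
\item No memoryless rounding rule does better. For $m\gtrsim n$, every such rule commits a relative error of order at least $\varepsilon=\min(\sqrt m\,\uu,\sqrt{j\uu})$ on some $X$. On this $X$, a completed pass with any shift $s\le\norm{X}_2^2$ leaves $\kappa_2(W)\gtrsim\sqrt\varepsilon\,\kappa_2(X)$, even if its other steps are exact (Theorem~\ref{thm:rule}).
\item With stochastic rounding and $m\gtrsim\sqrt n/\uu$, we determine up to constants the smallest safe shift, the ranges of $\kappa_2(X)$ for CholeskyQR2 and Shifted CholeskyQR3, and the worst loss of orthogonality of CholeskyQR2 within its range (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
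\end{enumerate}

Our upper bounds assume more than \cite{GF} does, since they use actual stochastic rounding in every Gram matrix. Remark~\ref{rem:model} shows that the randomized model alone gives no guarantee that is uniform in $m$.

\subsection{Outline and notation}
Section~\ref{sec:lit} collects known results. Section~\ref{sec:gram} bounds $E_A$ from above, and Section~\ref{sec:rule} gives the lower bound for all rounding rules. Section~\ref{sec:qr} treats the two algorithms, and Section~\ref{sec:con} concludes.

The letters $C$ and $c$ denote positive absolute constants that may change at each occurrence. In a hypothesis, $C$ is sufficiently large and $c$ is sufficiently small. Singular values $\sigma_k(\cdot)$ are in decreasing order, and $\norm{f}_{L^p}=(\E\abs f^p)^{1/p}$. From now on, $j$ is any number with
\begin{equation}\label{eq:j}
\norm{X}_F\le j\norm{X}_2,\qquad 1\le j\le\sqrt n .
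\end{equation}

\section{Some lemmas from the literature}\label{sec:lit}

\subsection{Rounding errors}
Let $\F$ be the binary floating-point numbers with unit roundoff $\uu$ and no overflow or underflow. If $x_-<x_+$ are neighbours in $\F$, then
\begin{equation}\label{eq:gap}
\uu\abs x\le x_+-x_-\le2\uu\abs x\qquad\mbox{for all }x\in[x_-,x_+],
\end{equation}
and adjacent gaps differ by a factor of at most $2$. \emph{Stochastic rounding} leaves the elements of $\F$ unchanged. It sends $x\in(x_-,x_+)$ to $x_+$ with probability $(x-x_-)/(x_+-x_-)$ and to $x_-$ otherwise. The result has mean $x$ and variance $(x-x_-)(x_+-x)$. Both stochastic rounding and rounding to nearest satisfy
\begin{equation}\label{eq:model}
\fl(x)=x(1+\delta),\qquad\abs\delta\le2\uu,
\end{equation}
where $x$ is the exact result of an arithmetic operation or a square root.

The next lemma is the normwise form of \cite[Theorems 8.5, 10.3, 10.7 and Section 3.5]{Higham}, with $2\uu$ in place of $\uu$ and with the rounding of the shifted diagonal included.

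\begin{lemma}[Deterministic error analysis]\label{lem:det}
Let $n^2\uu\le1/100$ and $\omega=10n^2\uu$, and assume \eqref{eq:model}.
\begin{enumerate}
\item[(a)] If the Cholesky factorization in \eqref{eq:pass} completes, then $Y$ has a positive diagonal and $Y^\top Y=G+sI+E_B$ with $\norm{E_B}_2\le\omega\norm{G+sI}_2$.
\item[(b)] It completes if $\lambda_{\min}(G+sI)>\omega\norm{G+sI}_2$.
\item[(c)] The triangular solve gives $\norm{WY-X}_F\le\omega\norm W_2\norm Y_2$. A product of $n\times n$ matrices satisfies $\norm{\fl(ZY)-ZY}_F\le\omega\norm Z_2\norm Y_2$.
\end{enumerate}
\end{lemma}

If $X$ is block diagonal, so are $G$, $Y$ and $W$. The bounds in \cite{Higham} are componentwise, so (a) and (c) then hold for each block separately, with the same $\omega$.

\subsection{Probabilistic inequalities}
\begin{lemma}[Burkholder--Rosenthal inequality \cite{Hitczenko,Pinelis}]\label{lem:BR}
Let $e_k$ be martingale differences, and let $\Sigma$ be the sum of their conditional variances. For $p\ge2$,
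\[
\Big\|\sum_ke_k\Big\|_{L^p}\le C\Big(\sqrt p\,\norm{\Sigma}_{L^{p/2}}^{1/2}+p\,\big\|\max_k\abs{e_k}\big\|_{L^p}\Big).
\]
\end{lemma}

\begin{lemma}[Lata{\l}a \cite{Latala}]\label{lem:Latala}
If a matrix $A$ has independent entries of mean zero, then
\[
\E\norm A_2\le C\Big(\max_i\Big(\sum_l\E A_{il}^2\Big)^{1/2}+\max_l\Big(\sum_i\E A_{il}^2\Big)^{1/2}+\Big(\sum_{i,l}\E A_{il}^4\Big)^{1/4}\Big).
\]
\end{lemma}

\begin{lemma}[The Efron--Stein inequality and its moment version \cite{BBLM}]\label{lem:ES}
Let $f$ be a bounded function of finitely many independent random variables. Let $f_k$ be its value when the $k$th variable is replaced by an independent copy. Put $\Upsilon=\sum_k\E'(f-f_k)_+^2$, where $\E'$ averages over the copies. Then $\Var f\le\frac12\sum_k\E(f-f_k)^2$, and for $p\ge2$,
\[
\norm{(f-\E f)_+}_{L^p}\le\big(3p\norm\Upsilon_{L^{p/2}}\big)^{1/2}.
\]
\end{lemma}

\section{An error analysis of the Gram matrix for every $m$}\label{sec:gram}

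\subsection{General settings}
\begin{assumption}\label{ass}
In every Gram matrix, the entries on and above the diagonal are computed as inner products, and the others are filled in by symmetry. Each multiplication and addition is stochastically rounded with a fresh independent random number. The additions follow a fixed binary tree that is the same for all entries. All other operations need only satisfy \eqref{eq:model}, with errors that may depend arbitrarily on the past.
\end{assumption}

\emph{Recursive summation} is the tree that adds the terms one at a time in the order of the rows.

\subsection{The upper bound}
\begin{theorem}[The error of the Gram matrix]\label{thm:gram}
Under Assumption~\ref{ass}, let $X\in\F^{m\times n}$ satisfy \eqref{eq:j}, and let $j^2\uu\le1$ and $16\le p\le c/\uu$. Then
\begin{equation}\label{eq:gram}
\big(\E\norm{E_A}_2^p\big)^{1/p}\le C(\sqrt j+p)\sqrt\uu\,\norm X_2^2 .
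\end{equation}
In particular, $\norm{E_A}_2\le C(\sqrt j+p)\sqrt\uu\norm X_2^2$ with probability at least $1-e^{-p}$.
\end{theorem}

\subsection{Lemmas for proving Theorem~\ref{thm:gram}}
\begin{lemma}\label{lem:add}
For $a,b\in\F$, stochastic rounding gives $\Var\fl(a+b)\le2\uu\abs a\abs b$.
\end{lemma}
\begin{proof}
We may assume that $a\ge\abs b$ and $x=a+b\notin\F$, so that $x>0$. Let $h=x_+-x_-$. If $a\ge x_-$, then $h\le2\uu a$. The distance from $x$ to $\F$ is at most $\abs b$, so the variance is at most $h\abs b\le2\uu a\abs b$. If $a<x_-$, then $b>x_--a\ge h/2$, and the variance is at most $h^2/4\le hb/2\le\uu xb\le2\uu ab$.
\end{proof}

Fix an entry $(i,l)$. For a node $v$ of the tree, let $S_v$ and $T_v$ be the sums of $x_{ki}x_{kl}$ and of $\abs{x_{ki}x_{kl}}$ over the leaves $k$ below $v$. Let $\hat S_v$ be the computed value of $S_v$. We omit the subscript at the root. The children of an internal node $v$ are $v'$ and $v''$. Any two leaves are separated at exactly one internal node, so
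\begin{equation}\label{eq:pairs}
\sum_vT_{v'}T_{v''}\le T^2/2 .
\end{equation}
The quantity that keeps track of cancellation in the partial sums is
\[
V_{il}=\sum_v\abs{S_{v'}}\abs{S_{v''}}.
\]

\begin{lemma}\label{lem:entry}
For $\uu\le c$ and $2\le p\le c/\uu$,
\begin{align}
\norm{\hat S-S}_{L^p}&\le C\sqrt{p\uu}\,T,\label{eq:crude}\\
\norm{\hat S-S}_{L^4}^2&\le C(\uu V_{il}+\uu^{3/2}T^2).\label{eq:fine}
\end{align}
\end{lemma}
\begin{proof}
Let $e_v$ be the absolute error, with its sign, of the multiplication or addition at $v$. In the order of computation, these errors are martingale differences with sum $\hat S-S$. We prove \eqref{eq:crude} by induction on the tree. For small $c$, the induction hypothesis gives $\norm{\hat S_w}_{L^p}\le2T_w$ at every node $w$ other than the root.

The leaves contribute at most $\uu^2T^2$ to the sum $\Sigma$ of conditional variances. The values $\hat S_{v'}$ and $\hat S_{v''}$ are independent. Hence Lemma~\ref{lem:add} and \eqref{eq:pairs} give
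\begin{equation}\label{eq:Sigma}
\norm\Sigma_{L^{p/2}}\le\uu^2T^2+2\uu\sum_v\norm{\hat S_{v'}}_{L^{p/2}}\norm{\hat S_{v''}}_{L^{p/2}}\le5\uu T^2 .
\end{equation}
At an internal node, $\abs{e_v}\le2\uu(\abs{\hat S_{v'}}+\abs{\hat S_{v''}})$. Lemma~\ref{lem:add} and H\"older's inequality then yield
\[
\E\abs{e_v}^p\le(2\uu)^{p-1}\E\big[(\abs{\hat S_{v'}}+\abs{\hat S_{v''}})^{p-2}\abs{\hat S_{v'}}\abs{\hat S_{v''}}\big]\le(2\uu)^{p-1}(2T)^{p-2}\cdot4T_{v'}T_{v''}.
\]
The leaves contribute at most $(2\uu T)^p$ to $\sum_v\E\abs{e_v}^p$. Summing over all nodes, we find
\begin{equation}\label{eq:max}
\big\|\max_v\abs{e_v}\big\|_{L^p}\le4\uu^{1-1/p}T .
\end{equation}
Since $p\uu^{1-1/p}=(p\uu)^{1-1/p}p^{1/p}\le2\sqrt{p\uu}$, Lemma~\ref{lem:BR} gives \eqref{eq:crude}. Its constant depends only on the constant in Lemma~\ref{lem:BR}, so the induction closes.

For \eqref{eq:fine}, take $p=4$ and insert $\norm{\hat S_w}_{L^2}\le\abs{S_w}+C\sqrt\uu\,T_w$ into the first inequality of \eqref{eq:Sigma}. This gives $\norm\Sigma_{L^2}\le2\uu V_{il}+C\uu^{3/2}T^2$. Now apply Lemma~\ref{lem:BR} with \eqref{eq:max}.
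\end{proof}

The next lemma determines the power of $j$. Its proof separates heavy and light children, a device familiar from data structures \cite{ST}.

\begin{lemma}\label{lem:profile}
Let $\norm X_2=1$, and let the columns of $X$ have norms $g_1,\dots,g_n>0$. For every tree and every $i$,
\[
\sum_lV_{il}^2/g_l^2\le16g_i^4 .
\]
\end{lemma}
\begin{proof}
Let $X_v$ consist of the rows below $v$, and let $\alpha_{v,l}$ be the norm of its $l$th column. Fix $i$. Name the children of each node so that $\alpha_{v',i}\ge\alpha_{v'',i}$, and put $\beta_v=\alpha_{v',i}$.

Consider the nodes $v$ for which a given row $k$ lies below $v''$. They lie on one path from the root, and $\alpha_{v,i}^2$ is at least halved from each of them to the next. The sum of their $\beta_v$ is therefore at most $g_i\sum_{\nu\ge0}2^{-\nu/2}\le4g_i$. Multiplying by $x_{kl}^2$ and summing over $k$, we obtain
\begin{equation}\label{eq:light}
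\sum_v\beta_v\alpha_{v'',l}^2\le4g_ig_l^2\qquad\mbox{for every }l .
\end{equation}
As $\norm{X_{v'}}_2\le1$, the $i$th row of $X_{v'}^\top X_{v'}$ has entries $\beta_vy_{v,l}$ with $\sum_ly_{v,l}^2\le1$. The $(i,l)$ entry of $X_{v''}^\top X_{v''}$ is at most $\alpha_{v'',i}\alpha_{v'',l}$ in modulus. By the Cauchy--Schwarz inequality and \eqref{eq:light},
\[
V_{il}^2\le\Big(\sum_v\beta_v\alpha_{v'',l}^2\Big)\Big(\sum_v\beta_v\alpha_{v'',i}^2y_{v,l}^2\Big)\le4g_ig_l^2\sum_v\beta_v\alpha_{v'',i}^2y_{v,l}^2 .
\]
Divide by $g_l^2$, sum over $l$, and use \eqref{eq:light} with $l=i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gram}}
\begin{proof}
All estimates are homogeneous, so we normalize $\norm X_2=1$. We discard zero columns and write $E=E_A$. Then $g_i\le1$ and $\sum_ig_i^2\le j^2$, and the entry $(i,l)$ has $T\le g_ig_l$. Lemma~\ref{lem:profile} gives $\sum_{i,l}V_{il}^2\le16j^2$ and, with the Cauchy--Schwarz inequality, $\sum_lV_{il}\le4j$. By \eqref{eq:fine} and $j^2\uu\le1$,
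\[
\sum_l\E E_{il}^2\le C(j\uu+j^2\uu^{3/2})\le Cj\uu,\qquad
\sum_{i,l}\E E_{il}^4\le C(j^2\uu^2+j^4\uu^3)\le Cj^2\uu^2 .
\]
The entries $E_{il}$ with $i\le l$ are independent and have mean zero. Lemma~\ref{lem:Latala}, applied to the upper and the strictly lower triangular parts, gives $\E\norm E_2\le C\sqrt{j\uu}$.

Let $f=\norm E_2=\abs{y^\top Ey}$ for a unit vector $y$. Replacing $E_{il}=E_{li}$ by a copy $E_{il}'$ lowers $f$ by at most $2\abs{y_iy_l}\abs{E_{il}-E_{il}'}$. Thus $\Upsilon\le4\max_{i,l}(E_{il}^2+\E E_{il}^2)$ in Lemma~\ref{lem:ES}. By \eqref{eq:crude},
\[
\big\|\max_{i,l}\abs{E_{il}}\big\|_{L^p}\le C\sqrt{p\uu}\Big(\sum_{i,l}g_i^pg_l^p\Big)^{1/p}\le C\sqrt{p\uu}\,j^{4/p},
\]
so $\norm{(f-\E f)_+}_{L^p}\le Cpj^{4/p}\sqrt\uu$. If $p\ge\log j$, then $j^{4/p}\le e^4$. Otherwise $pj^{4/p}\le j^{1/4}\log j\le4\sqrt j$. This proves \eqref{eq:gram}, and Markov's inequality gives the last statement.
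\end{proof}

\begin{remark}\label{rem:model}
Theorem~\ref{thm:gram} fails in the randomized model used in \cite{GF}. Let $X$ have the rows $(1,1)$, $(1,0)$ and $(0,1)$, followed by zero rows, so that $\kappa_2(X)=\sqrt3$. The model allows independent symmetric relative errors $\pm\uu$ in the last $m-3$ additions of each diagonal entry, and no other errors. Then $G_{12}=1$ and $\E\sqrt{G_{11}G_{22}}\le2(1-\uu^2/8)^{2(m-3)}$. The probability that $G$ is positive definite tends to zero as $m$ grows.
\end{remark}

\section{A lower bound for every rounding rule}\label{sec:rule}

\subsection{General settings}
\begin{definition}\label{def:rule}
A \emph{memoryless rounding rule} is a function $\pi:\F\times\F\to[0,1]$. A sum $a+b\notin\F$ is rounded to its upper neighbour with probability $\pi(a,b)$ and to its lower neighbour otherwise, with a fresh random number. Sums and products that lie in $\F$ are exact. Other products may be rounded in any way.
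\end{definition}

This covers the IEEE rounding modes, stochastic rounding, and its biased and limited-precision variants. All our lower bounds use the settings
\begin{equation}\label{eq:set}
n^4\uu\le1,\qquad C\le j\le\sqrt n .
\end{equation}
In particular, $n$ is large, $\uu$ is small and $\omega\le10\sqrt\uu$.

The examples are built from a standard pair of mutually unbiased Hadamard matrices; see \cite{MUB}. Let $A_1$ be a $4\times4$ Hadamard matrix whose first column is the vector $\mathbf 1$ of ones, and let $A_2=\mathbf1\mathbf1^\top-2I$. Then $A_2$ is a Hadamard matrix, and all entries of $A_1^\top A_2$ are $\pm2$. For $r=4^q$, let $H_1$ and $H_2$ be the $q$th Kronecker powers of $A_1$ and $A_2$. Then
\begin{equation}\label{eq:H}
H_1,\qquad H_2,\qquad H=H_1^\top H_2/\sqrt r
\end{equation}
are all $r\times r$ Hadamard matrices, that is, they have entries $\pm1$ and orthogonal columns.

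\subsection{The relationship between $\kappa_2(X)$ and $\kappa_2(W)$ for an arbitrary rule}
\begin{theorem}[A lower bound for every rounding rule]\label{thm:rule}
Assume \eqref{eq:set} and $m\ge Cn$, and put $\varepsilon=\min(\sqrt m\,\uu,\sqrt{j\uu})$. Let $G$ be formed by recursive summation with any memoryless rounding rule. For every $K\ge\sqrt n$, there is $X\in\F^{m\times n}$ with \eqref{eq:j} and $K\le\kappa_2(X)\le7K$ for which both of the following hold with probability at least $1-C/j^2$.
\begin{enumerate}
\item[(a)] $\norm{E_A}_2\ge c\varepsilon\norm X_2^2$.
\item[(b)] If $Y$ is nonsingular and $Y^\top Y=G+sI+E_B$ with $s\le\norm X_2^2$ and $\norm{E_B}_2\le c\varepsilon\norm X_2^2$, then
\[
\kappa_2(XY^{-1})\ge c\sqrt\varepsilon\,\kappa_2(X).
\]
\end{enumerate}
\end{theorem}

\subsection{A lemma for proving Theorem~\ref{thm:rule}}
We need sums that are hard for the given rule although their partial sums stay almost constant. Only then can about $r^2$ of them be placed in one Gram matrix of bounded norm. The argument is in the spirit of lower bounds for learning the bias of a coin with finite memory \cite{HC,LR}.

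\begin{lemma}\label{lem:walk}
Let $L\ge1$ be an integer, and let $a_z=a_0+zh$, $z=-L,\dots,L$, be consecutive elements of $\F$. Let $\rho\le2^{-13}$ be a power of two, $d=\rho h$ and $M=16L^2/\rho$. For every memoryless rounding rule there are
\begin{equation}\label{eq:triple}
z\in\{-L,0,L\},\qquad\theta=\pm\frac1{4L},\qquad M'\in\{0,\dots,M\}
\end{equation}
with the following property. If $\chi_k$ are independent signs of mean $\theta$, then the recursive sum of $a_z,\chi_1d,\dots,\chi_{M'}d$ has an error of modulus at least $Lh/4$ with probability at least $1/20$.
\end{lemma}
\begin{proof}
Write the computed partial sums as $a_0+z_kh$, with $z_0=z$. They form a time-homogeneous Markov chain. In the same units, the exact sum has mean $z+\theta\rho M'$ and variance at most $16\rho L^2$. It deviates from this mean by more than $L/4$ with probability at most $256\rho\le1/32$. So it is enough to refute the statement
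\begin{equation}\label{eq:accurate}
\Prob\big(\abs{z_{M'}-z-\theta\rho M'}<L/2\big)>0.9\qquad\mbox{for all choices \eqref{eq:triple}.}
\end{equation}

Assume \eqref{eq:accurate}, and note that $\abs\theta\rho M=4L$. From an integer $y$ with $\abs y<L$, the chain moves up by one with probability $\frac{1+\theta}2\pi_y^+$ and down by one with probability $\frac{1-\theta}2\pi_y^-$. Otherwise it stays. Here $\pi^+_y=\pi(a_y,d)$ and $\pi^-_y=1-\pi(a_y,-d)$. Since $d<h$, the chain cannot jump over any such state. By \eqref{eq:accurate}, it can cross the interval $[-L,L]$ in both directions, so all $\pi_y^\pm$ are positive.

Start at $0$ with $\theta>0$. The event $z_M>3.5L$ has probability above $0.9$, and on it the chain reaches $\pm L$ by time $M$. Suppose that it first does so at $-L$, at time $k$. By the Markov property and \eqref{eq:accurate} with $z=-L$ and $M'=M-k$, the event then has conditional probability below $0.1$. Hence the chain reaches $L$ before $-L$ with probability above $0.8$. For $\theta<0$, the same reasoning shows that this probability is below $0.2$. The odds of reaching $L$ first therefore change by a factor above $16$ when $\theta$ changes sign.

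By the gambler's ruin formula, these odds equal
\[
\frac{\sum_{y=-L}^{-1}w_y\lambda^y}{\sum_{y=0}^{L-1}w_y\lambda^y},\qquad
w_y=\prod_{\nu=-L+1}^y\frac{\pi_\nu^-}{\pi_\nu^+},\qquad\lambda=\frac{1-\theta}{1+\theta}.
\]
A change of sign of $\theta$ replaces $\lambda$ by $1/\lambda$ and leaves the $w_y$ unchanged. It changes the odds by a factor of at most $\big(\frac{4L+1}{4L-1}\big)^{4L}\le(5/3)^4<8$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rule}}
\begin{proof}
We construct $X$, locate a large error on the subspace where $X$ is small, and deduce the two statements.

\subsubsection*{The matrix}
Let $r$ be the largest power of $4$ with $9r\le j^2$. On $[\frac1{4\sqrt r},\frac1{2\sqrt r}]$, the spacing of $\F$ is $h=\uu/(2\sqrt r)$. Let $a_0=3/(8\sqrt r)$, and choose $\rho\in\{2^{-13},2^{-14}\}$ so that $d=\rho h$ is a power of $4$. Put
\[
L=\Big\lfloor\tfrac14\min\big(\sqrt{\rho m/2},\,h^{-1/2}\big)\Big\rfloor,\qquad M=16L^2/\rho .
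\]
From \eqref{eq:set} and $m\ge Cn$, we have
\begin{equation}\label{eq:L}
\sqrt r\le L\le\frac\rho{8\uu},\qquad L\uu\ge c\varepsilon,\qquad M\le\min(m/2,1/d).
\end{equation}
In particular, $a_0\pm Lh$ lie in the interval above. Take $z$, $\theta$ and $M'$ from Lemma~\ref{lem:walk}.

Let $P=[I_r,\ a_zH]$, so that $\norm P_2^2\le5/4$. Let $D$ have $M'$ independent rows, each of the form $\sqrt d\,[e_\nu^\top H_1,\ \chi e_\nu^\top H_2]$. Here $e_\nu$ is a uniformly random coordinate vector in $\mathbb{R}^r$, and $\chi$ is an independent sign of mean $\theta\sqrt r$. Define
\[
X_0=\begin{bmatrix}P&P&0&0\\D&0&D&0\\0&0&0&1\end{bmatrix},\qquad
X=\begin{bmatrix}X_0\\\sigma I_n\end{bmatrix},\qquad
N=\frac1{\sqrt3}\begin{bmatrix}I_{2r}\\-I_{2r}\\-I_{2r}\\0\end{bmatrix}\in\mathbb{R}^{n\times2r}.
\]
In $X$, the matrix $X_0$ is padded with zeros to size $(m-n)\times n$, and $\sigma$ is the power of two in $(\frac1{2K},\frac1K]$. The columns of $N$ are orthonormal and $X_0N=0$.

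If $e_\nu$ is drawn $M_\nu$ times, then $\norm D_2^2\le2dr\max_\nu M_\nu$, and $\sum_\nu\Var M_\nu\le M$. With probability at least $0.99$, we therefore have $\max_\nu M_\nu\le M/r+10\sqrt M$, and so $\norm D_2^2\le2+20r\sqrt d\le3$. Whenever $\norm D_2^2\le3$, we have $1\le\norm X_2^2\le10$ and $\norm X_F^2\le9r$. Since $\sigma_n(X)=\sigma$, such an $X$ satisfies \eqref{eq:j} and $K\le\kappa_2(X)\le7K$.

\subsubsection*{The error on the range of $N$}
Let $F$ be the upper right $r\times r$ block of $N^\top E_AN$. Since $\abs{\mathbf1^\top H\mathbf1}\le r^{3/2}$, at least $r^2/4$ pairs $(i,l)$ have $H_{il}=1$. Fix such a pair. By \eqref{eq:H}, the products $D_{ki}D_{k,r+l}$ equal $\chi_kd$, where the $\chi_k$ are independent signs of mean $\theta$.

The number $3F_{il}$ is a signed sum of nine entries of $E_A$. One of them is the error in summing $a_z,\chi_1d,\dots,\chi_{M'}d$. By Lemma~\ref{lem:walk}, its modulus is at least $Lh/4$ with probability at least $0.05$. In each of the other eight, the nonzero terms are $a_z$ alone, or the $\chi_kd$ alone, or there are none. These eight sums are exact for every rule, provided that all partial sums of the $\chi_k$ are at most $1/\uu$ in modulus. By \eqref{eq:L}, the means of these partial sums are at most $4L/\rho\le1/(2\uu)$ in modulus. Kolmogorov's inequality shows that the proviso fails with probability at most $4\uu^2M\le0.01$.

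Call the pair \emph{bad} if the first error is at least $Lh/4$ in modulus and the proviso holds. With probability at least $0.03$, the pair is bad and $\norm D_2^2\le3$. Hence we can fix one $D$ with $\norm D_2^2\le3$ for which the expected number of bad pairs is at least $r^2/150$. For this $D$, different pairs are bad independently. By Chebyshev's inequality, at least $r^2/300$ pairs are bad with probability at least $1-C/r^2$. In that case
\[
\norm F_2\ge\frac{\norm F_F}{\sqrt r}\ge\sqrt{\frac r{300}}\cdot\frac{Lh}{12}\ge cL\uu\ge c\varepsilon .
\]
This proves (a).

\subsubsection*{The condition number}
We have $N^\top Y^\top YN=(\sigma^2+s)I+N^\top(E_A+E_B)N$. The shift does not affect the upper right block, which has norm at least $\norm F_2-\norm{E_B}_2\ge c\varepsilon$. So some unit vector $y$ in the range of $N$ satisfies $\norm{Yy}_2^2\ge c\varepsilon$, while $\norm{Xy}_2=\sigma$. Thus $\sigma_n(XY^{-1})\le C\sigma/\sqrt\varepsilon$. Column $6r+1$ of $X$ has norm at least $1$. The same column of $Y$ has squared norm at most $2+s+\norm{E_B}_2\le C$. Thus $\norm{XY^{-1}}_2\ge c$, and (b) follows.
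\end{proof}

\begin{remark}
For recursive summation, no memoryless rule can improve the factor $\sqrt m$ in \eqref{eq:GF} while $m\le j/\uu$. For $m\ge j/\uu$, Theorems~\ref{thm:gram} and~\ref{thm:rule} match, so stochastic rounding is optimal up to a constant. The worst-case error in the $2$-norm thus continues to grow well beyond $\sqrt\uu$, the level at which the error of each entry stops.
\end{remark}

\section{The sharp ranges of CholeskyQR2 and Shifted CholeskyQR3}\label{sec:qr}

\subsection{General settings}
Assumption~\ref{ass} holds throughout this section. For $p\ge16$, we define
\[
\phi_1=(\sqrt j+p)\sqrt\uu+n^2\uu,\qquad\phi_2=(n^{1/4}+p)\sqrt\uu+n^2\uu .
\]
They measure the errors in the first pass and in the later passes. For fixed $p$ and $n^4\uu\le1$, they are of order $\sqrt{j\uu}$ and $n^{1/4}\sqrt\uu$.

\subsection{Sufficient conditions and matching examples}
\begin{theorem}[Error analysis for every $m$]\label{thm:upper}
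Let $X\in\F^{m\times n}$ have full column rank and satisfy \eqref{eq:j}, and let $\phi_2\le c$. Suppose that we run either
\begin{enumerate}
\item[(a)] CholeskyQR2, with $\kappa_2(X)\sqrt{\phi_1}\le c$, or
\item[(b)] Shifted CholeskyQR3 with $s=t\norm X_2^2$, where $C\phi_1\le t\le1$ and $\kappa_2(X)\sqrt{t\phi_2}\le c$.
\end{enumerate}
With probability at least $1-3e^{-p}$, no pass breaks down and
\[
\norm{Q^\top Q-I}_2\le C\phi_2,\qquad\norm{QR-X}_F\le Cn^2\uu\norm X_2 .
\]
\end{theorem}

\begin{theorem}[Matching examples]\label{thm:lower}
Assume \eqref{eq:set}, $m\ge C\sqrt n/\uu$ and recursive summation. The following hold for all errors that Assumption~\ref{ass} allows outside the Gram matrices.
\begin{enumerate}
\item[(a)] There is $X\in\F^{m\times n}$ with \eqref{eq:j} and $\kappa_2(X)\le C(j\uu)^{-1/4}$ such that, with probability at least $1-C/j^2$, the first pass breaks down for all $0\le s\le c\sqrt{j\uu}\norm X_2^2$. In particular, CholeskyQR2 breaks down.
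\item[(b)] There is $X\in\F^{m\times n}$ with \eqref{eq:j} and $\kappa_2(X)\le Cj^{-1/4}n^{-1/8}\uu^{-1/2}$ on which Shifted CholeskyQR3 breaks down with probability at least $1-C/j^2$. This holds for every choice of $s\ge0$, even one that depends on $X$ and the computed $G$.
\item[(c)] There is $X\in\F^{m\times n}$ with $\kappa_2(X)=1$ on which CholeskyQR2 completes and returns $\norm{Q^\top Q-I}_2\ge cn^{1/4}\sqrt\uu$ with probability at least $1-C/n$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} compares these orders with those of \cite{GF}. The latter can be better when $m$ is small.

\begin{table}[ht]
\caption{Orders of magnitude at a fixed confidence level. The last column assumes $n^4\uu\le1$ and is sharp under the hypotheses of Theorem~\ref{thm:lower}.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{||c c c||}
\hline
Quantity & \cite{GF}, for $mn\uu\le1/64$ & This work, for every $m$\\
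\hline
$\norm{E_A}_2/\norm X_2^2$ & $\eta j^2\sqrt m\,\uu$ & $\sqrt{j\uu}$\\
\hline
$s/\norm X_2^2$ & $j^2(\eta\sqrt m+n)\uu$ & $\sqrt{j\uu}$\\
\hline
$\kappa_2(X)$, CholeskyQR2 & $j^{-1}((\eta\sqrt m+n)\uu)^{-1/2}$ & $(j\uu)^{-1/4}$\\
\hline
$\kappa_2(X)$, Shifted CholeskyQR3 & $(j\uu)^{-1}((\eta\sqrt m+n)mn)^{-1/2}$ & $j^{-1/4}n^{-1/8}\uu^{-1/2}$\\
\hline
\end{tabular}
\end{table}

\subsection{Lemmas for proving Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}}
The first lemma is the standard analysis of one pass \cite{Yamamoto,Fukaya,GF}, with the error of the Gram matrix left as a parameter.

\begin{lemma}\label{lem:pass}
Let $\norm X_2=1$, $\sigma=\sigma_n(X)>0$ and $0\le s\le1$. Suppose that $\psi\ge\max(\norm{E_A}_2,\omega)$ and $\zeta=\psi/(\sigma^2+s)\le1/100$. Then the pass \eqref{eq:pass} completes, with $\norm Y_2\le1.5$, $\norm W_2\le1.05$ and $\norm{WY-X}_F\le2\omega$. If $\sigma\ge5\omega$, then $\kappa_2(W)\le2\sqrt{1+s/\sigma^2}$. If $s=0$, then $\norm{W^\top W-I}_2\le9\zeta$.
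\end{lemma}
\begin{proof}
We have $\lambda_{\min}(G+sI)\ge99\psi$ and $\norm{G+sI}_2\le3$. By Lemma~\ref{lem:det}, the factorization completes and $\norm{E_A+E_B}_2\le4\psi$. Therefore
\[
(1-4\zeta)(X^\top X+sI)\preceq Y^\top Y\preceq(1+4\zeta)(X^\top X+sI).
\]
It follows that $\norm Y_2\le1.5$ and $\norm{Y^{-1}}_2\le1.03/\sqrt{\sigma^2+s}$, and that
\begin{equation}\label{eq:sv}
\frac{\sigma^2}{(1+4\zeta)(\sigma^2+s)}\le\sigma_k(XY^{-1})^2\le\frac1{1-4\zeta}\qquad\mbox{for all }k .
\end{equation}
Lemma~\ref{lem:det}(c) gives $\norm{W-XY^{-1}}_2\le1.6\,\omega\norm W_2/\sqrt{\sigma^2+s}\le0.023\norm W_2$. Hence $\norm W_2\le1.05$, $\norm{WY-X}_F\le2\omega$ and $\norm{W-XY^{-1}}_2\le2\omega/\sqrt{\sigma^2+s}$. If $\sigma\ge5\omega$, the last bound and \eqref{eq:sv} give $\sigma_n(W)\ge0.58\sigma/\sqrt{\sigma^2+s}$. If $s=0$, they show that all singular values of $W$ are within $4.1\zeta$ of $1$.
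\end{proof}

In the remaining lemmas we assume \eqref{eq:set} and recursive summation. Zero rows do not affect recursive summation, and we ignore them. Let $r$ be a power of $4$ with $C\le r\le n/2$, and let $M$ be the smallest power of $4$ with $M\ge24\sqrt r/\uu$. Let $B_r\in\F^{M\times2r}$ be a stack of $M/r$ copies of $[H_1,\ H_2]/\sqrt M$. By \eqref{eq:H},
\begin{equation}\label{eq:B}
B_r^\top B_r=\begin{bmatrix}I&H/\sqrt r\\H^\top/\sqrt r&I\end{bmatrix}=2(I-\Pi_0),
\end{equation}
where $\Pi_0$ is an orthogonal projector of rank $r$ whose diagonal entries equal $1/2$. We put $\varepsilon_r=r^{1/4}\sqrt\uu$.

Each inner product in the off-diagonal block has absolute sum $1$, but its partial sums are mostly of size $r^{-1/2}$. This produces a variance of order $\uu/\sqrt r$ in each of $r^2$ entries. We need this effect for all matrices near $B_r$, because a later pass sees only a perturbed copy.

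\begin{lemma}\label{lem:hard}
There are absolute constants $\xi,c_1\in(0,1/16]$ with the following property. Let $\mu>0$, and let $W$ be a floating-point matrix with $2r$ columns whose first $M$ rows form $W_0$. Suppose that
\begin{equation}\label{eq:near}
\norm W_2\le2\mu,\qquad\norm{W_0/\mu-B_r}_F\le\xi\sqrt r .
\end{equation}
Let $\Pi$ be a fixed orthogonal projector with $\Pi_{ii}\ge1/4$ for all but at most $r/4$ indices. With probability at least $1-C/r$, the error $E$ of the computed Gram matrix of $W$ satisfies
\[
\lambda_{\min}(\Pi E\Pi)\le-c_1\varepsilon_r\mu^2,\qquad\norm E_2\le\mu^2 .
\]
\end{lemma}
\begin{proof}
Only homogeneous estimates are used, so we normalize $\mu=1$. Choose $i\in\{1,\dots,r\}$, $l\in\{r+1,\dots,2r\}$ and $k\in\{M/2+1,\dots,M\}$ uniformly and independently. In the entry $(i,l)$, let $a$ be the computed sum of the first $k-1$ products, and let $b$ be the rounded $k$th product. Let $\bar a$ be the exact sum of the first $k-1$ products for $B_r$. It differs from $\frac{k-1}M(B_r^\top B_r)_{il}$ by at most $2r/M$, so $\abs{\bar a}\ge0.4/\sqrt r$.

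By \eqref{eq:near}, the exact Gram matrices of the first $k-1$ rows of $W$ and of $B_r$ differ by at most $4\xi\sqrt r$ in the Frobenius norm. With \eqref{eq:crude}, this gives $\E(a-\bar a)^2\le32\xi^2/r+C\uu$, where the mean includes the choice of indices. Also by \eqref{eq:near}, each of $W_{ki}$ and $W_{kl}$ differs from the corresponding entry of $B_r$ by more than $1/(2\sqrt M)$ with probability at most $8\xi^2$. For small $\xi$, the conditions
\[
\abs a\ge\frac1{4\sqrt r},\qquad\frac1{5M}\le\abs b\le\frac3M,\qquad\Pi_{ii}\ge\frac14,\qquad\Pi_{ll}\ge\frac14
\]
thus hold together with probability at least $\frac12-C(\xi^2+r\uu)\ge\frac14$. When they hold, \eqref{eq:gap} shows that the gap next to $a$ in the direction of $b$ has length $h\ge\uu/(4\sqrt r)\ge2\abs b$. The conditional variance of $\fl(a+b)$ is then $\abs b(h-\abs b)\ge\uu/(40M\sqrt r)$.

Variances of martingale differences add, and there are $r^2M/2$ triples $(i,l,k)$. Moreover, the entries of $E$ on and above the diagonal are independent with mean zero, and for coordinate vectors $e_i\ne e_l$ we have $\norm{\Pi(e_ie_l^\top+e_le_i^\top)\Pi}_F^2=2\Pi_{ii}\Pi_{ll}+2\Pi_{il}^2$. Hence
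\[
\E\norm{\Pi E\Pi}_F^2\ge\sum_{i\le r<l}\Pi_{ii}\Pi_{ll}\,\E E_{il}^2\ge cr^{3/2}\uu=cr\varepsilon_r^2 .
\]
Let $\lambda_1,\dots,\lambda_{2r}$ be the eigenvalues of $\Pi E\Pi$. Theorem~\ref{thm:gram}, with $p=16$ and $j=\sqrt{2r}$, gives $\E\norm E_2^4\le C\varepsilon_r^4$. By H\"older's inequality,
\[
\E\sum_\nu\abs{\lambda_\nu}\ge\frac{\big(\E\sum_\nu\lambda_\nu^2\big)^{3/2}}{\big(\E\sum_\nu\lambda_\nu^4\big)^{1/2}}\ge cr\varepsilon_r .
\]
Let $f$ be the sum of the moduli of the negative eigenvalues. Since $\E\sum_\nu\lambda_\nu=0$, we have $\E f\ge cr\varepsilon_r$. Also $f=\max\{-\tr(\Gamma E):0\preceq\Gamma\preceq\Pi\}$, so changing $E_{il}=E_{li}$ by $\Delta$ changes $f$ by at most $2\abs\Delta$. Lemma~\ref{lem:ES} gives $\Var f\le4\E\norm E_F^2\le Cr\varepsilon_r^2$. Thus $f\ge\frac12\E f$ with probability at least $1-C/r$, and the first claim follows from $\lambda_{\min}\le-f/(2r)$. Finally, $\Prob(\norm E_2>1)\le C\varepsilon_r^4\le C/r$.
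\end{proof}

\begin{lemma}\label{lem:break}
Suppose that $W$ satisfies \eqref{eq:near} and $\sigma_{r+1}(W)^2\le c_1\varepsilon_r\mu^2/4$. With probability at least $1-C/r$, a pass on a block diagonal matrix with $n$ columns and one block equal to $W$ breaks down for all $0\le s\le c_1\varepsilon_r\mu^2/4$.
\end{lemma}
\begin{proof}
Normalize $\mu=1$, and let $\Pi$ project onto the span of the last $r$ right singular vectors of $W$. Both $\Pi$ and $\Pi_0$ have rank $r$, so \eqref{eq:B} and \eqref{eq:near} give
\[
\norm{\Pi-\Pi_0}_F^2=2\tr(\Pi(I-\Pi_0))=\norm{B_r\Pi}_F^2\le(\xi+\sigma_{r+1}(W))^2r\le4\xi^2r .
\]
At most $64\xi^2r\le r/4$ diagonal entries of $\Pi$ are therefore below $1/4$, and Lemma~\ref{lem:hard} applies. An eigenvector of $\Pi E\Pi$ with a negative eigenvalue lies in the range of $\Pi$. So the computed Gram matrix $G$ of $W$ satisfies $\lambda_{\min}(G+sI)\le-c_1\varepsilon_r/2$ and $\norm{G+sI}_2\le6$. If the factorization completed, Lemma~\ref{lem:det}(a) would give $c_1r^{1/4}\sqrt\uu/2\le6\omega\le60\sqrt\uu$. This is false for large $r$.
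\end{proof}

\begin{lemma}\label{lem:id}
Let $\tilde Y$ be a $2r\times2r$ upper triangular matrix with a positive diagonal and $\norm{\tilde Y^\top\tilde Y-I}_2\le\zeta$, where $\omega\le\zeta\le1/100$. Suppose that $\norm A_2\le1.5$ and $\norm{\tilde W\tilde Y-A}_F\le\omega\norm{\tilde W}_2\norm{\tilde Y}_2$. Then
\[
\norm{\tilde W}_2\le2,\qquad\norm{\tilde W-A}_F\le5\sqrt{\zeta r},\qquad\sigma_k(\tilde W)\le2(\sigma_k(A)+\omega)\quad\mbox{for all }k .
\]
\end{lemma}
\begin{proof}
Put $F=\tilde W\tilde Y-A$. Both $\tilde Y$ and its inverse have norm at most $1.01$. From $\tilde W=(A+F)\tilde Y^{-1}$ we obtain $\norm{\tilde W}_2\le1.6$, then $\norm F_F\le1.7\omega$, and then the bound on $\sigma_k(\tilde W)$. The diagonal entries of $\tilde Y$ are its eigenvalues, so they are at least $\sigma_{2r}(\tilde Y)\ge1-\zeta$. Hence
\[
\norm{\tilde Y-I}_F^2=\norm{\tilde Y}_F^2-2\tr\tilde Y+2r\le6\zeta r .
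\]
The remaining claim follows from $\tilde W-A=\tilde W(I-\tilde Y)+F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
The condition $\phi_2\le c$ implies the hypotheses of Theorem~\ref{thm:gram}. We apply that theorem to each Gram matrix, conditionally on the earlier passes, and with $\sqrt n$ in place of $j$ after the first pass. With probability at least $1-3e^{-p}$, we may take $\psi=C\phi_1$ in Lemma~\ref{lem:pass} for the first pass and $\psi=C\phi_2$ for the others, after normalizing each input.

In case (a), the first pass has $\zeta\le1/100$, so $\norm{W^\top W-I}_2\le0.09$. The second pass then has $\zeta\le C\phi_2$, which gives the bound on orthogonality. For the residual, write
\begin{equation}\label{eq:res}
QR-X=(WY-X)+(QZ-W)Y+Q(R-ZY).
\end{equation}
By Lemmas~\ref{lem:det} and~\ref{lem:pass}, each term has Frobenius norm at most $C\omega\norm X_2$, and $\norm R_2\le C\norm X_2$.

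In case (b), the lower bound on $t$ gives $\zeta\le1/100$ in the first pass. Also $1/\kappa_2(X)\ge\sqrt{t\phi_2}/c\ge5\omega$. Lemma~\ref{lem:pass} yields
\[
\kappa_2(W)^2\phi_2\le4\phi_2+4t\phi_2\kappa_2(X)^2 .
\]
The right-hand side is small enough for case (a) to apply to $W$. Another use of \eqref{eq:res} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $r$ and $r'$ be the largest powers of $4$ with $4r\le j^2$ and $4r'\le n$. Then $2r+2r'\le n$, and $\varepsilon_r$ and $\varepsilon_{r'}$ are of order $\sqrt{j\uu}$ and $n^{1/4}\sqrt\uu$. By \eqref{eq:set}, $n\varepsilon_r\le1$. Let $\delta_r$ be the largest power of two with $\delta_r^2\le c_1\varepsilon_r/64$, and put
\[
\hat B_r=\begin{bmatrix}B_r\\\delta_rI_{2r}\end{bmatrix}.
\]
Its singular values are $\sqrt{2+\delta_r^2}\le1.5$ and $\delta_r$, each with multiplicity $r$. We define $\delta_{r'}$ and $\hat B_{r'}$ in the same way. In each matrix below, the last block brings the number of columns to $n$. Each has at most $C\sqrt n/\uu$ rows and is padded with zero rows.

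\subsubsection*{The shift and the range of CholeskyQR2}
Take $X=\diag(\hat B_r,\delta_rI)$. Then $\norm X_F^2\le2r+1$, so \eqref{eq:j} holds, and $\kappa_2(X)\le1.5/\delta_r\le C(j\uu)^{-1/4}$. Lemma~\ref{lem:break}, applied to $\hat B_r$ with $\mu=1$, proves (a).

\subsubsection*{The range of Shifted CholeskyQR3}
Let $c_2\le c_1/64$ be a small absolute constant, and let $\tau$ be the largest power of two with $\tau^2\le c_2\varepsilon_r$. Take
\[
X=\diag(\hat B_r,\ \tau\hat B_{r'},\ \tau I).
\]
Then $\norm X_F^2\le3r+2$, so \eqref{eq:j} holds, and $\kappa_2(X)\le1.5/(\tau\delta_{r'})\le Cj^{-1/4}n^{-1/8}\uu^{-1/2}$.

By Lemmas~\ref{lem:hard} and~\ref{lem:break}, two things hold with probability at least $1-C/r$. The first pass breaks down for all $0\le s\le c_1\varepsilon_r/4$, and the second diagonal block of $G$ has norm at most $4\tau^2$. On this event, suppose that the first pass completes. Then $s>c_1\varepsilon_r/4$.

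Let $Y_2$ and $W_2$ be the second blocks of $Y$ and $W$. Put $\mu=\tau/\sqrt s$, $\tilde Y=Y_2/\sqrt s$ and $\tilde W=W_2/\mu$. Lemma~\ref{lem:det}(a) gives
\[
\norm{\tilde Y^\top\tilde Y-I}_2\le4\tau^2/s+2\omega\le16c_2/c_1+2\omega=:\zeta .
\]
For small $c_2$ and large $n$, we have $5\sqrt\zeta\le\xi$ and $\omega\le\delta_{r'}$. We apply Lemma~\ref{lem:id} with $A=\hat B_{r'}$. It shows that $W_2$ satisfies \eqref{eq:near} with $r'$ in place of $r$, and that
\[
\sigma_{r'+1}(W_2)^2\le16\delta_{r'}^2\mu^2\le c_1\varepsilon_{r'}\mu^2/4 .
\]
The second pass is unshifted and uses fresh random numbers. By Lemma~\ref{lem:break}, it breaks down with conditional probability at least $1-C/r'$. This proves (b).

\subsubsection*{The loss of orthogonality}
Let $B'$ be $B_{r'}$ with the signs of its last $r'$ columns reversed, and take
\[
A=\begin{bmatrix}B_{r'}\\B'\end{bmatrix},\qquad X=\diag\left(A,\begin{bmatrix}I\\I\end{bmatrix}\right).
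\]
By \eqref{eq:B}, $X^\top X=2I$. We use the proof of Theorem~\ref{thm:upper} with $p=\max(16,\log n)$, for which $\phi_2\le Cn^{1/4}\sqrt\uu$ is small. With probability at least $1-1/n$, the first pass completes and $\norm{Y^\top Y/2-I}_2\le C\phi_2$. Apply Lemma~\ref{lem:id} to the first blocks of $Y/\sqrt2$ and $\sqrt2\,W$. It shows that the first block of $W$ satisfies \eqref{eq:near} with $r'$ in place of $r$ and $\mu=1/\sqrt2$.

Let $E_1$ be the error of the second Gram matrix. Lemma~\ref{lem:hard} with $\Pi=I$ gives $\norm{E_1}_2\ge c_1\varepsilon_{r'}/2$ with conditional probability at least $1-C/n$. By Theorem~\ref{thm:gram} and Lemma~\ref{lem:pass}, except with probability $1/n$, the second pass completes with $\norm Z_2\le2$ and
\[
Z^\top Z=W^\top W+E_1+E_2,\qquad QZ=W+E_3,\qquad\norm{E_2}_2+\norm{E_3}_2\le C\omega .
\]
Consequently,
\[
Z^\top(Q^\top Q-I)Z=-E_1-E_2+W^\top E_3+E_3^\top W+E_3^\top E_3 .
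\]
For large $n$, this gives $4\norm{Q^\top Q-I}_2\ge c_1\varepsilon_{r'}/2-C\sqrt\uu\ge cn^{1/4}\sqrt\uu$, which proves (c).
\end{proof}

\begin{remark}
The analysis in \cite{GF} does not specify a summation order, and Theorem~\ref{thm:upper} allows any common one. The examples show that no analysis of this generality can improve the orders in the last column of Table~\ref{tab}. They do not apply to pairwise summation, whose error bound grows only with $\log m$, or to accumulation in higher precision.
\end{remark}

\section{Conclusions}\label{sec:con}
With stochastic rounding in the Gram matrices, the number of rows can be removed from the analysis of CholeskyQR2 and Shifted CholeskyQR3. For $n^4\uu\le1$, the factor $j^2\sqrt m\,\uu$ of Guan and Fan is replaced by $\sqrt{j\uu}$. For recursive summation, large $j$ and sufficiently tall matrices, this order is sharp, and so are the shift and the ranges of $\kappa_2(X)$ that follow from it. In the same setting, no memoryless rounding rule gives a worst-case Gram error of smaller order.

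The results concern orders of magnitude. We have not computed the constants or tested them in a particular floating-point format. For general rounding rules, our lower bound covers one pass, and the breakdown of the complete algorithms is proved only for stochastic rounding. We leave open whether every memoryless rule limits the complete algorithms to the same ranges.

\begin{thebibliography}{99}
\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.}, 33:514--560, 2005.
\bibitem{MUB} P. O. Boykin, M. Sitharam, M. Tarifi and P. Wocjan. Real mutually unbiased bases. arXiv:quant-ph/0502024, 2005.
\bibitem{CHM} M. P. Connolly, N. J. Higham and T. Mary. Stochastic rounding and its probabilistic backward error analysis. \emph{SIAM J. Sci. Comput.}, 43:A566--A585, 2021.
\bibitem{Csuros} M. Cs\H{u}r\"os. Approximate counting with a floating-point counter. arXiv:0904.3062, 2009.
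\bibitem{Survey} E.-M. El Arar, M. Fasi, S.-I. Filip and M. Mikaitis. What is new in stochastic rounding: a survey on theory, hardware, and applications. arXiv:2603.06060, 2026.
\bibitem{ElArar} E.-M. El Arar, D. Sohier, P. de Oliveira Castro and E. Petit. Stochastic rounding variance and probabilistic bounds: a new approach. \emph{SIAM J. Sci. Comput.}, 45:C255--C275, 2023.
\bibitem{Columns} Y. Fan, H. Guan and Z. Qiao. An improved Shifted CholeskyQR based on columns. arXiv:2408.06311, 2024.
\bibitem{Fukaya} T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto and Y. Yanagisawa. Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices. \emph{SIAM J. Sci. Comput.}, 42:A477--A503, 2020.
\bibitem{GF} H. Guan and Y. Fan. An improved error analysis of CholeskyQR with the randomized model. arXiv:2410.09389, 2024.
\bibitem{HallmanIpsen} E. Hallman and I. C. F. Ipsen. Precision-aware deterministic and probabilistic error bounds for floating point summation. \emph{Numer. Math.}, 155:83--119, 2023.
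\bibitem{HC} M. E. Hellman and T. M. Cover. Learning with finite memory. \emph{Ann. Math. Statist.}, 41:765--782, 1970.
\bibitem{Higham} N. J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.
\bibitem{Hitczenko} P. Hitczenko. Upper bounds for the $L_p$-norms of martingales. \emph{Probab. Theory Related Fields}, 86:225--238, 1990.
\bibitem{Latala} R. Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.}, 133:1273--1282, 2005.
\bibitem{LR} F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. \emph{IEEE Trans. Inform. Theory}, 32:733--742, 1986.
\bibitem{LiuFasi} Y. Liu and M. Fasi. Three mixed-precision preconditioners for CholeskyQR. arXiv:2611.32915, 2026.
\bibitem{Morris} R. Morris. Counting large numbers of events in small registers. \emph{Comm. ACM}, 21:840--842, 1978.
\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
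\bibitem{ST} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.}, 26:362--391, 1983.
\bibitem{Tropp} J. A. Tropp. Applied random matrix theory. arXiv:2604.27119, 2026.
\bibitem{Yamamoto} Y. Yamamoto, Y. Nakatsukasa, Y. Yanagisawa and T. Fukaya. Roundoff error analysis of the CholeskyQR2 algorithm. \emph{Electron. Trans. Numer. Anal.}, 44:306--326, 2015.
\end{thebibliography}

\end{document}
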